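# A SHORT CONVERGENCE PROOF FOR THE HYBRID HS AND PRP METHOD AND ITS INEXACT VERSION

Claude

*Autonomous unpublished manuscript*

We give one short proof of global convergence for the exact and inexact versions of W. Zhou's hybrid HS and PRP conjugate gradient method. If the objective is continuously differentiable, a suitable level set is bounded, the function errors are summable and the gradient errors tend to zero, then the gradients tend to zero along every infinite run. The proof needs no Lipschitz constant, no uniform bound on the directions and no uniform lower bound on the stepsizes. The same two inequalities give the R-linear rate of the exact method when its iterates converge to a stationary point near which the objective is $C^2$ with positive definite Hessian.

**1. Introduction.** Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a continuously differentiable function $f\colon R^n\to R$ with gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$. We write $g_k=g(x_k)$ and let $h_k$ be the gradient that the method actually uses, either $g_k$ or an approximation of it. We put $y_k=h_{k+1}-h_k$. All norms are Euclidean.

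Zhang, Zhou and Li [13, 15] introduced three-term descent versions of the Polak – Ribière – Polyak (PRP) method [11, 12] and the Hestenes – Stiefel (HS) method [6]. Zhou [16] combined them into the hybrid direction

$$d_0=-h_0,\qquad d_{k+1}=-h_{k+1}+\frac{(h_{k+1}^Ty_k)\,d_k-(h_{k+1}^Td_k)\,y_k}{\max\{d_k^Ty_k,\ \|h_k\|^2\}}. \tag{1.2}$$

The numerator is orthogonal to $h_{k+1}$, so

$$h_k^Td_k=-\|h_k\|^2. \tag{1.3}$$

Three theorems are proved in [16] for this direction with a backtracking line search.

(A) With exact data, $\|g_k\|\to0$ if the initial level set is bounded and $g$ is Lipschitz near it [16, Theorem 2.1].

(B) With exact data, convergence is R-linear if the iterates tend to a stationary point near which $f$ is $C^2$ with positive definite Hessian [16, Theorem 2.2].

(C) With summable errors in the data, $\liminf\|g_k\|=0$ if the hypotheses of (A) hold for an enlarged level set [16, Theorem 3.1].

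There, (A) and (B) come from a bound $\|d_k\|\le M\|g_k\|$ and a positive lower bound on $\alpha_k$, for which the reader is sent to [14]. Statement (C) receives a separate proof by contradiction. It uses a second direction bound, obtained by an argument of [13], and a second stepsize estimate. Remark 3.1 of [16] indicates that a special choice of tolerances gives the full limit in (C).

Among related results, Grippo and Lucidi [5] designed a line search under which all limit points of the PRP method are stationary. Li and Zhou [9] studied strong and R-linear convergence of the three-term PRP method with the Armijo search. Convergence of the whole gradient sequence was studied by Li, Ni and Zhang [8] for non-Lipschitz gradients, and by Jauny and Kumar [7] for inexact Moreau – Yosida gradients. These last two papers truncate the conjugate gradient parameter so that $\|d_k\|\le M\|h_k\|$ holds by construction. Formula (1.2) has no such safeguard.

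Our purpose is to obtain (A), (B) and (C) from a single lemma about the number

$$t_k=\frac{\|h_k\|^2}{\|d_k\|},$$

which is the length of the first trial step. The line search forces $t_k\to0$. Whenever $t_{k+1}\le2t_k$, formula (1.2) shows that the next gradient is small. Between such indices $t_k$ keeps doubling, so the distance travelled is bounded by a small geometric sum and the gradient hardly changes. This proves (A) and (C) together. It also removes their Lipschitz hypothesis and gives the full limit in (C) for all summable tolerances.

The ingredients have precedents. The number $t_k^2$ is the term of Zoutendijk's series [17], and recurrences for quantities like $t_k^{-2}$ appear in [1, 3]. Our lemma rescales the usual Cauchy – Schwarz and mean value estimates of [5, 13, 16]. The doubling is a local counterpart of the contraction estimate for $\|d_k\|$ in [13]. Passing to a full limit by bounding a path length is familiar from trust region methods [10, Chapter 4] and gradient methods with errors [2]. What we add is the stopping index in the proof of Theorem 3.1, which makes the uniform bounds and the separate inexact analysis unnecessary. Our proof of (B) is a condensed form of the argument in [16].

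Section 2 states the algorithm and proves the lemma. Section 3 proves the two convergence theorems, using only elementary calculus. Section 4 recovers the application to nonsmooth convex problems.

**2. The algorithm and its basic properties.** Let $f^a$ and $g^a$ be approximations satisfying

$$|f^a(x,\epsilon)-f(x)|\le\epsilon,\qquad \|g^a(x,\epsilon)-g(x)\|\le\omega(\epsilon) \tag{2.1}$$

for all $x$ and every tolerance $\epsilon\ge0$ that is used, where $\omega(\epsilon)\to\omega(0)=0$ as $\epsilon\to0$.

***Algorithm* 2.1** (Exact and inexact versions)**.**

***Step* 0.** Fix $x_0\in R^n$, $\delta>0$, $\rho,\rho_1\in(0,1)$ and tolerances $\epsilon_k\ge0$ with $\sum_k\epsilon_k\le\eta<\infty$. Start with $k=0$.

***Step* 1.** Put $h_k=g^a(x_k,\epsilon_k)$. Stop if $h_k=0$. Otherwise form $d_k$ from (1.2).

***Step* 2.** Put $\gamma_k=|h_k^Td_k|/\|d_k\|^2$. Take as $\alpha_k$ the largest $\alpha\in\{\gamma_k,\gamma_k\rho,\gamma_k\rho^2,\ldots\}$ for which

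$$f^a(x_k+\alpha d_k,\rho_1\epsilon_k)\le f^a(x_k,\epsilon_k)-\delta\|\alpha d_k\|^2+2\epsilon_k. \tag{2.2}$$

***Step* 3.** Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

The case $\eta=0$ is the exact method [16, Algorithm 2.1]. The case $\epsilon_k>0$, $\omega(\epsilon)=\epsilon$ is the inexact method [16, Algorithm 3.1]. Since $\gamma_k$ is undefined when $h_k=0$, the theorems of [16] concern infinite runs, in which $h_k\ne0$ for all $k$. So do ours.

We measure steps by their lengths. By (1.3), $d_k\ne0$, and we may put

$$u_k=\frac{d_k}{\|d_k\|},\qquad t_k=-h_k^Tu_k=\frac{\|h_k\|^2}{\|d_k\|}=\gamma_k\|d_k\|,\qquad s_k=\|x_{k+1}-x_k\|.$$

Step 2 tries the lengths $t_k,\rho t_k,\rho^2t_k,\ldots$ along $u_k$. By (2.1), a length $\sigma$ rejected by (2.2) satisfies

$$f(x_k+\sigma u_k)-f(x_k)>-\delta\sigma^2+(1-\rho_1)\epsilon_k. \tag{2.3}$$

This fails for small $\sigma>0$. Indeed, the left side tends to zero, which suffices if $\epsilon_k>0$, and it equals $-t_k\sigma+o(\sigma)$ if $\epsilon_k=0$. Hence the search terminates, as was observed in [16]. By (2.1) and (2.2), the accepted length satisfies

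$$0<s_k\le t_k,\qquad f(x_{k+1})\le f(x_k)-\delta s_k^2+(3+\rho_1)\epsilon_k. \tag{2.4}$$

**Lemma 2.1.** *For every $k$ in an infinite run of Algorithm* 2.1,

$$\|h_{k+1}\|\le t_{k+1}\left(1+\frac{2\|y_k\|}{t_k}\right), \tag{2.5}$$

*and there is a point $z_k$ with $\|z_k-x_k\|\le s_k/\rho$ such that*

$$t_k\le\left(1+\frac\delta\rho\right)s_k+\|g(z_k)-h_k\|. \tag{2.6}$$

***Proof.*** The denominator in (1.2) is at least $\|h_k\|^2=t_k\|d_k\|$, so the Cauchy – Schwarz inequality gives $\|d_{k+1}\|\le\|h_{k+1}\|(1+2\|y_k\|/t_k)$. Multiplying by $\|h_{k+1}\|/\|d_{k+1}\|$ gives (2.5).

If $s_k=t_k$, then (2.6) holds with $z_k=x_k$. Otherwise the length $\sigma=s_k/\rho$ was rejected. By (2.3) and the mean value theorem, $g(z_k)^Tu_k>-\delta\sigma$ for some $z_k$ between $x_k$ and $x_k+\sigma u_k$. Hence

$$t_k=-h_k^Tu_k<\delta\sigma+\big(g(z_k)-h_k\big)^Tu_k,$$

and (2.6) follows. $\square$

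**3. Global and R-linear convergence.** Besides the continuous differentiability assumed in (1.1), global convergence needs one condition on $f$.

**Assumption 3.1.** *The set $\Omega=\{x\in R^n\mid f(x)\le f(x_0)+(3+\rho_1)\eta\}$ is bounded.*

This is the level set condition of (A) when $\eta=0$ and that of (C) when $\eta>0$. The next theorem therefore contains both statements.

**Theorem 3.1.** *If $f$ is continuously differentiable and Assumption* 3.1 *holds, then every infinite run of Algorithm* 2.1 *satisfies*

$$\lim_{k\to\infty}\|g_k\|=0.$$

***Proof.*** Summing (2.4) shows that all $x_k$ lie in the compact set $\Omega$. As $f$ is bounded below there, it also shows that $\sum_k s_k^2<\infty$, so $s_k\to0$. Thus all $x_k$ and $z_k$ lie in one closed ball, on which $g$ is uniformly continuous. Since $h_k-g_k\to0$ by (2.1), we obtain $y_k\to0$ and $g(z_k)-h_k\to0$. By (2.6), $t_k\to0$.

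Given $k$, let $m=m(k)$ be the first index $m\ge k$ with $t_{m+1}\le2t_m$. It exists because a positive sequence tending to zero cannot keep doubling. By its minimality, $t_j\le2^{j-m}t_m$ for $k\le j\le m$. Hence (2.4) and (2.5) give

$$\|x_{m+1}-x_k\|\le t_k+\dots+t_m\le2t_m,\qquad \|h_{m+1}\|\le2t_m+4\|y_m\|.$$

Both bounds tend to zero as $k\to\infty$, because $m\ge k$. The first gives $g_k-g_{m+1}\to0$ by uniform continuity, and the second gives $g_{m+1}\to0$. Therefore $g_k\to0$. $\square$

For the rate we use the hypothesis of (B). Assumption 3.1 is not needed.

**Assumption 3.2.** *The iterates converge to a point $x^*$ near which $f$ is twice continuously differentiable, $g(x^*)=0$, and $H=\nabla^2f(x^*)$ is positive definite.*

**Theorem 3.2.** *If an infinite run of Algorithm* 2.1 *with exact data $(\eta=0)$ satisfies Assumption* 3.2, *then there are $r\in(0,1)$ and $C_1,C_2>0$ such that, for all $k\ge0$,*

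$$f(x_{k+1})-f(x^*)\le C_1r^k,\qquad \|x_{k+1}-x^*\|\le C_2r^{k/2}.$$

***Proof.*** Here $h_k=g_k$. Since $x_k\to x^*$, also $s_k\to0$ and $z_k\to x^*$. On a ball about $x^*$ the Hessian is bounded, so $g$ has a Lipschitz constant $L$ there. For large $k$ we thus have $\|y_{k-1}\|\le Ls_{k-1}\le Lt_{k-1}$ and $\|g(z_k)-g_k\|\le Ls_k/\rho$, and Lemma 2.1 gives

$$\|g_k\|\le(1+2L)t_k\le Cs_k,\qquad C=(1+2L)\left(1+\frac{\delta+L}{\rho}\right). \tag{3.1}$$

Put $e_k=x_k-x^*$ and $\Delta_k=f(x_k)-f(x^*)$. By Taylor's formula, $\Delta_k=\frac12e_k^THe_k+o(\|e_k\|^2)$ and $g_k=He_k+o(\|e_k\|)$. As $H$ is positive definite, there are $a,b>0$ such that, for large $k$,

$$a\|e_k\|^2\le\Delta_k\le b\|g_k\|^2. \tag{3.2}$$

With $K=bC^2/\delta$, inequalities (2.4), (3.1) and (3.2) yield

$$\Delta_{k+1}\le\Delta_k\le bC^2s_k^2\le K(\Delta_k-\Delta_{k+1}).$$

Hence $\Delta_{k+1}\le r\Delta_k$ for large $k$, where $r=K/(K+1)$. So $\Delta_k=O(r^k)$, and $\|e_k\|=O(r^{k/2})$ by (3.2). Enlarging the constants covers the finitely many remaining indices. $\square$

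***Remark* 3.1.** Theorem 3.1 uses (2.6) only for large $k$, when the segment containing $z_k$ lies in any prescribed compact neighborhood of $\Omega$. Its proof therefore also applies to a continuous $f$ that is continuously differentiable only near $\Omega$.

***Remark* 3.2.** The uniform stepsize bound used for (A) in [16] can fail under the hypotheses of Theorem 3.1. For $n=1$, $f(x)=|x|^{3/2}$ and exact data, (1.2) gives $d_k=-g_k$. Descent then forces $\alpha_k<\frac43|x_k|^{1/2}$, so $\alpha_k\to0$ in every infinite run.

**4. Application to nonsmooth convex problems.** Because Theorem 3.1 gives a full limit, the convex results [16, Corollaries 3.1 and 4.1] follow at once.

***Corollary* 4.1.** *Under the hypotheses of Theorem* 3.1, *if $f$ is also convex, then $f(x_k)\to\min f$.*

***Proof.*** Since $\Omega$ is a nonempty compact level set, $f$ has a minimizer $x^*$. By convexity and the boundedness of $\{x_k\}$,

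$$0\le f(x_k)-f(x^*)\le\|g_k\|\,\|x_k-x^*\|\to0.\qquad\square$$

Now let $F\colon R^n\to R$ be convex and possibly nonsmooth, and let $\lambda>0$. Its Moreau – Yosida regularization is

$$f(x)=\min_{z\in R^n}\phi_x(z),\qquad \phi_x(z)=F(z)+\frac1{2\lambda}\|z-x\|^2. \tag{4.1}$$

We use the following standard facts (see [4]). The function $f$ is convex and continuously differentiable, and it has the same minimizers and infimum as $F$. Its gradient is $g(x)=(x-p(x))/\lambda$, where $p(x)$ is the minimizer of $\phi_x$.

Given $x$ and $\epsilon>0$, choose $p^a$ with $\phi_x(p^a)\le f(x)+\epsilon$, and set

$$f^a(x,\epsilon)=\phi_x(p^a),\qquad g^a(x,\epsilon)=\frac{x-p^a}{\lambda}. \tag{4.2}$$

Strong convexity of $\phi_x$ gives $\|p^a-p(x)\|^2/(2\lambda)\le\phi_x(p^a)-f(x)\le\epsilon$, as in [4, Lemma 3.1]. Thus (2.1) holds with $\omega(\epsilon)=\sqrt{2\epsilon/\lambda}$, and Corollary 4.1 gives the following result.

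***Corollary* 4.2.** *Apply Algorithm* 2.1 *to* (4.1), *with the approximations* (4.2) *and positive summable tolerances. If Assumption* 3.1 *holds, then in every infinite run $f(x_k)\to\min F$, and each limit point of $\{x_k\}$ minimizes $F$.*

**5. Conclusions.** The three convergence theorems of [16] follow from the two inequalities of Lemma 2.1. For a continuously differentiable function satisfying Assumption 3.1, one doubling argument gives $\|g_k\|\to0$ for both the exact and the inexact method. A Lipschitz constant enters only in the local rate of the exact method, where Assumption 3.2 supplies it. As in [16], no rate is claimed for the inexact method.
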